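# Free Boundaries of a Multi-dimensional Singular Control Problem When the Dirichlet Form Has Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** One coordinate of a symmetric diffusion on $\mathbb R^n$ is controlled at proportional cost. The coefficients of its Dirichlet form are uniformly elliptic, independent of the controlled coordinate, and merely measurable in the others. We assume that the holding cost is uniformly convex and $C^{1,1}$ in the controlled coordinate, that the control costs do not depend on this coordinate, and that the two myopic thresholds are bounded and Lipschitz. We prove that the free boundaries of the associated Dynkin game are Hölder graphs, that reflection at them is the unique optimal policy, and that the value function is $C^{2,1}$ in the controlled coordinate. For $n=2$ the graphs have modulus of continuity $t\log(1/t)$, and this modulus is attained. For $n\ge3$ no Hölder exponent is valid for all ellipticity constants. The examples have a quadratic holding cost, constant control costs, and a volatility that takes two values.

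**Key words.** Dynkin game, Dirichlet form, singular control, free boundary, measurable coefficients

## 1. Introduction and Problem Formulation

A singular control problem can often be solved by integrating the value of a stopping game. Taksar [23] did this in one dimension, and Karatzas and Wang [18] established the connection for general convex problems. Fukushima and Taksar [15] obtained the game from a variational inequality for a Dirichlet form, following Zabczyk [26]. Yang [25] carried their method to diffusions on $\mathbb R^n$ with one controlled coordinate. He assumes Lipschitz coefficients and two cone conditions that make the free boundaries Lipschitz. He then assumes that these boundaries are smooth.

Neither the Dirichlet form nor the game needs any continuity of the coefficients. Since the coefficients in [25] do not depend on the controlled coordinate, the control problem needs none either. This suggests the question of the present paper. *If the diffusion is given only by its Dirichlet form, is there still a continuous boundary to reflect at, and how regular is it?*

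The boundary estimates in control and stopping that we know of require regular coefficients. Soner and Shreve [21] treat Brownian motion. De Angelis and Stabile [13] obtain Lipschitz boundaries for a constant diffusion matrix and a $C^1$ drift. Peskir [20] proves continuity for two-dimensional diffusions under regularity conditions on the data.

There is also related work on obstacle and dam problems. For measurable coefficients, Blank and Hao [6] prove quadratic growth and nondegeneracy in the obstacle problem. For heterogeneous dam problems, Chipot [11] and Challal and Lyaghfouri [10] prove continuity of the free boundary in the plane, and Lyaghfouri [19] proves porosity in higher dimensions. Armstrong and Blank [4] show that certain nested free boundaries do not touch when the coefficients are $C^{1,1}$. Collins, Jacobs and Kim [12] obtain a Hölder arrival time for a flow governed by the Laplacian. We know of no earlier modulus of continuity for the optimal boundaries under measurable coefficients.

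Let $n\ge2$. Write $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$ and $e=(0,\dots,0,1)$. We consider the form on $L^2(m)$, with $m(dz)=\rho(z)dz$, and its generator:
$$\mathcal E(u,v)=\int\nabla u\cdot\mathbf A\nabla v\,dm,\qquad \mathcal L=\rho^{-1}\operatorname{div}(\rho\mathbf A\nabla).\tag{1.1}$$

**Assumption 1.1.** The symmetric $n\times n$ matrix $\mathbf A=\mathbf A(x)$ and the density $\rho=e^{\kappa y}\rho_0(x)>0$ are Borel. For some $\Lambda\ge1$ we have $\Lambda^{-1}I\le\mathbf A\le\Lambda I$, and $\rho(z)\le\Lambda\rho(z')$ whenever $|z-z'|\le1$.

Let $X_t=(\bar X_t,Y_t)$ be the associated diffusion. An *admissible policy* is a pair $\mathcal S=(A^{(1)},A^{(2)})$ of adapted, right continuous, nondecreasing processes with $A^{(i)}_{0-}=0$ and $\mathbb E_z\int_{[0,\infty)}e^{-\alpha t}dA^{(i)}_t<\infty$. Here $\alpha>0$ is fixed. The controlled process and its cost are
$$Z_t=X_t+\xi_te,\qquad \xi=A^{(1)}-A^{(2)},$$
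$$k_{\mathcal S}(z)=\mathbb E_z\int_{[0,\infty)}e^{-\alpha t}\big(h(Z_t)dt+f_1(\bar X_t)dA^{(1)}_t+f_2(\bar X_t)dA^{(2)}_t\big).$$
For smooth coefficients, $Z$ is the controlled process of [25]. In general $X$ need not be a semimartingale.

**Assumption 1.2.**

1. The functions $f_1(x),f_2(x)$ are continuous, locally $H^1$, bounded, and bounded below by a positive constant. Also $\mathcal Lf_1$ and $\mathcal Lf_2$ are bounded Borel functions of $x$.
2. The function $h(x,y)=h(x,0)+\int_0^yH(x,s)ds$ is Borel, $h(\cdot,0)$ is bounded, and $\Lambda^{-1}t\le H(z+te)-H(z)\le\Lambda t$ for all $z$ and all $t>0$.
3. Put $G_1=H+(\alpha-\mathcal L)f_1$ and $G_2=H-(\alpha-\mathcal L)f_2$. The *myopic thresholds* $a,b$, defined by $G_1(x,a(x))=0=G_2(x,b(x))$, are bounded and Lipschitz.

**Remark 1.1.** Condition 3 is taken from [25]. Unlike [25], we use uniform bounds in Assumption 1.1 and in condition 2, and we do not let $f_1,f_2$ depend on $y$. We assume nothing about the free boundaries.

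Under these two assumptions we prove the following.

- The free boundaries are graphs of bounded Hölder functions $\tilde a<\tilde b$, with an exponent depending only on $n$ and $\Lambda$. If $n=2$, they have modulus $Ct\log(1/t)$ (Theorem 3.5).
- Vertical reflection at these graphs is the unique optimal policy, and the value function is $C^{2,1}$ in $y$ (Theorems 4.1 and 4.3).
- The modulus for $n=2$ is attained. For each $n\ge3$ and $M>1$ there is an example with $\Lambda=M$ in which $\tilde a$ has no Hölder exponent larger than
$$\gamma_M=2-\frac{\pi}{\omega_M},\qquad \omega_M=\frac\pi2+2\arcsin\frac1{\sqrt{2M}}\tag{1.2}$$
(Theorem 5.1). Here $0<\gamma_M<1$, and $\gamma_M\to0$ as $M\to\infty$.

The paper is arranged as follows. Section 2 collects the elliptic estimates and solves the variational inequality. Section 3 treats the game and its free boundaries. Section 4 solves the control problem, and Section 5 contains the examples.

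## 2. The Dirichlet Form and the Variational Inequality

Assumptions 1.1 and 1.2 are in force throughout. Equations are understood weakly, for functions in $H^1_{\rm loc}$. The positive constants $c,C$ may change from line to line.

We use three classical estimates on balls of radius $r\le4$; see [16, Theorems 8.17, 8.18, 8.24]. They also hold for $\alpha=0$. Their constants, including $\beta\in(0,1)$, depend only on $n$, $\Lambda$ and an upper bound for $\alpha$.

**(E1)** If $(\alpha-\mathcal L)v=F+\partial_yF'$ in $B_r$, then
$$\sup_{B_{r/2}}|v|+r^\beta[v]_{C^\beta(B_{r/2})}\le C\big(r^{-n/2}\|v\|_{L^2(B_r)}+r^2\|F\|_\infty+r\|F'\|_\infty\big).$$
The bound on the supremum also holds for nonnegative subsolutions.

**(E2)** If $v\ge0$ and $|(\alpha-\mathcal L)v|\le\theta$ in $B_r(z)$, then $\sup_{B_{r/2}(z)}v\le C(v(z)+\theta r^2)$.

**(E3)** If $v\ge0$ is continuous and $(\alpha-\mathcal L)v\ge\theta\ge0$ in $B_r(z)$, then $v(z)\ge c\theta r^2$.

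For (E3), compare $v$ with the solution of $(\alpha-\mathcal L)v_0=\theta$ in $B_{r/4}(z)$ with zero boundary values. The Dirichlet principle shows that $v_0$ has mean at least $c\theta r^2$, and the weak Harnack inequality gives the claim.

The diffusion has a continuous transition density and can be started at every point [14, 22]. Its law is covariant under vertical translations, since these commute with $\mathcal L$. Fix $r\le1$, put $T_0=0$, and let $T_{j+1}$ be the first time after $T_j$ at which $|X_t-X_{T_j}|=r$. By (E3) and the strong Markov property,
$$\mathbb E_ze^{-\alpha T_j}\le(1-c\alpha r^2)^j.\tag{2.1}$$
Taking $r=1$ gives $\mathbb E_z\sup_{s\le t}|X_s-z|\le C(1+t)$.

We say that a Borel function $F$ has *linear growth* if $|F|\le C(1+|y|)$. For such $F$, the resolvent $R_\alpha F$ is the unique continuous solution of $(\alpha-\mathcal L)v=F$ with linear growth. Moreover
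$$e^{-\alpha t}R_\alpha F(X_t)+\int_0^te^{-\alpha s}F(X_s)ds\tag{2.2}$$
is a uniformly integrable martingale.

**Lemma 2.1.** *Let $(\alpha-\mathcal L)v=F$ in $B_r$, with $v$ and $F$ bounded. Then $v_y$ is continuous, belongs to $H^1_{\rm loc}$, and satisfies*
$$\sup_{B_{r/2}}|v_y|+r^\beta[v_y]_{C^\beta(B_{r/2})}\le C\big(r^{-1}\|v\|_\infty+r\|F\|_\infty\big).$$

*Proof.* The quotient $v^t=(v(\cdot+te)-v)/t$ solves $(\alpha-\mathcal L)v^t=\partial_yF^t$, where $F^t=\int_0^1F(\cdot+ste)ds$. Caccioppoli's inequality for $v$ bounds $v^t$ in $L^2$. Apply (E1) and Caccioppoli's inequality to $v^t$, and let $t\to0$. ∎

The next lemma is the nondegeneracy estimate of [6]. We include a short proof.

**Lemma 2.2.** *There is $c_0=c_0(n,\Lambda)>0$ with the following property. Let $v\ge0$ be continuous, with $\mathcal Lv\ge\theta1_{\{v>0\}}$ in $B_r(z)$, where $r\le1$ and $\theta>0$. If $\sup_{B_r(z)}v\le c_0\theta r^2$, then $v(z)=0$.*

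*Proof.* Put $\eta(s)=\sup_{B_s(z)}v/(\theta s^2)$. Test the inequality with a cutoff function and use Caccioppoli's inequality. This gives $|\{v>0\}\cap B_{s/2}(z)|\le C\eta(s)s^n$. By (E1), $\eta(s/4)\le C\eta(s)^{3/2}$. If $c_0$ is small, then $\eta(4^{-k}r)\le c_0$ for all $k$, so $v(z)=0$. ∎

We solve the variational inequality by the usual penalization. The bound (2.4) is a Lewy–Stampacchia inequality.

**Proposition 2.3.** *There is a function $K$ of linear growth such that $V=R_\alpha K$ satisfies*
$$-f_1\le V\le f_2,\qquad K\le H\ \text{ a.e. on }\{V>-f_1\},\qquad K\ge H\ \text{ a.e. on }\{V<f_2\}.\tag{2.3}$$
*Moreover*
$$-G_2^+\le K-H\le G_1^-\quad\text{a.e.},\tag{2.4}$$
$$0\le V(z+te)-V(z)\le t\|H_y\|_\infty/\alpha\qquad(t>0).\tag{2.5}$$

*Proof.* Let $\Pi v=\max(-f_1,\min(v,f_2))$. For $N\ge1$, the map $v\mapsto R_{\alpha+N}(H+N\Pi v)$ is monotone and contracts uniform distances by the factor $N/(\alpha+N)$. It preserves (2.5). Iteration from $0$ therefore gives a fixed point $V^N$ satisfying (2.5). We have $V^N=R_\alpha K^N$, where
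$$K^N=H+N(V^N+f_1)^--N(V^N-f_2)^+.$$
Since $V^N+f_1=R_{\alpha+N}\big(G_1+N(\Pi V^N+f_1)\big)$, and similarly for $f_2$,
$$N(V^N+f_1)^-\le NR_{\alpha+N}G_1^-,\qquad N(V^N-f_2)^+\le NR_{\alpha+N}G_2^+.$$
The right sides have linear growth uniformly in $N$, and they converge in $L^1_{\rm loc}$ to $G_1^-$ and $G_2^+$. Along a subsequence, $K^N\to K$ weakly in $L^2_{\rm loc}$, and $V^N\to V=R_\alpha K$ locally uniformly by (E1). All three assertions follow in the limit. ∎

For stopping times $\tau,\sigma$, define
$$J_z(\tau,\sigma)=\mathbb E_z\Big[\int_0^{\tau\wedge\sigma}e^{-\alpha t}H(X_t)dt-1_{\sigma\le\tau}e^{-\alpha\sigma}f_1(\bar X_\sigma)+1_{\tau<\sigma}e^{-\alpha\tau}f_2(\bar X_\tau)\Big].$$
Put $E_1=\{V=-f_1\}$, $E_2=\{V=f_2\}$ and $E=\{-f_1<V<f_2\}$.

**Theorem 2.4.** *Let $\hat\sigma$ and $\hat\tau$ be the entry times of $E_1$ and $E_2$. Then $J_z(\hat\tau,\sigma)\le V(z)\le J_z(\tau,\hat\sigma)$ for all $z,\tau,\sigma$. Thus $V$ is the value of the Dynkin game, and it is determined by (2.3).*

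*Proof.* Stop (2.2), with $F=K$, at $\hat\tau\wedge\sigma$ and at $\tau\wedge\hat\sigma$, and use (2.3). Null sets do not matter, because $X$ has a transition density. ∎

## 3. The Dynkin Game and Its Free Boundaries

Put $u=V+f_1$, so that
$$(\alpha-\mathcal L)u=G_1+(K-H).\tag{3.1}$$
Reflection in $y$, with a change of sign of $V$ and $H$, exchanges the two players and preserves our assumptions. We therefore give the proofs for $E_1$ only.

### 3.1. Stopping Regions

**Proposition 3.1.** *There are bounded functions $\tilde a\le a$ and $\tilde b\ge b$ such that $E_1=\{y\le\tilde a(x)\}$ and $E_2=\{y\ge\tilde b(x)\}$. The distance between $E_1$ and $E_2$ is positive.*

*Proof.* Suppose that $z\in E_1$ and $y>a(x)$. Near $z$ we have $V<f_2$, so $(\alpha-\mathcal L)u\ge G_1\ge c>0$. Then (E3) gives $u(z)>0$, a contradiction.

Next, choose $\theta$ with $c_0\theta\ge\sup u$. If $y\le-C$, then $-G_1\ge\theta$ on $B_1(z)$. By (2.3), (2.4) and (3.1), $\mathcal Lu\ge\theta1_{\{u>0\}}$ there. Lemma 2.2 gives $z\in E_1$.

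The set $E_1$ is closed and $u$ is nondecreasing in $y$, so $E_1$ has the stated form. Finally, $u$ is uniformly continuous on horizontal strips by (E1). It vanishes on $E_1$ and is at least $\inf(f_1+f_2)$ on $E_2$. This separates the two sets. ∎

### 3.2. Regularity of the Value Function

**Proposition 3.2.** *The derivative $w=V_y$ is bounded and Hölder continuous on $\mathbb R^n$. It vanishes outside $E$, satisfies $(\alpha-\mathcal L)w=H_y$ in $E$, and is Lipschitz in $y$ uniformly in $x$.*

*Proof.* The set $\overline E$ lies in a horizontal strip, so Lemma 2.1 gives the first assertion. On $E_1$ the function $u$ is minimal, so $w=0$ there. The equation follows by differentiating $(\alpha-\mathcal L)V=H$ in $E$.

At $z'\in E_1\cap\overline E$, (E2) gives $u\le Cs^2$ on $B_s(z')$ for $s\le2$. Lemma 2.1 then gives $w\le Cs$ on $B_s(z')$ for $s\le1$. Hence $w\le C\operatorname{dist}(\cdot,E^c)$. For $z\in E$, apply Lemma 2.1 to $w$ in the ball about $z$ of radius $\min(1,\operatorname{dist}(z,E^c))$. This gives $|w_y(z)|\le C$. ∎

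### 3.3. Regularity of the Free Boundaries

We first study a local problem. Let $\mathcal L$ satisfy Assumption 1.1, and let $0\le\alpha\le1$ and $\theta>0$. Call a continuous function $u$ on $B_4$ a *normalized solution* if there is a function $g$, Lipschitz in $y$, such that:

- **(a)** $u\ge0$, $w=u_y\ge0$, $u(0)=0$, and $u(0,t)>0$ for $t>0$;
- **(b)** $0\le(\mathcal L-\alpha)u\le g$, and $(\mathcal L-\alpha)u=g$ on $\Omega=\{u>0\}$;
- **(c)** $(2\Lambda)^{-1}\le g\le2\Lambda$ and $\theta\le-g_y\le\Lambda$.

Let $d(z)$ be the distance from $z$ to $\{u=0\}$. In $\Omega$ we have $(\alpha-\mathcal L)w=-g_y$. Apply (E2) to $u$ about the nearest zero, and (E3) to $w$ in $B_{d(z)}(z)$. We obtain
$$u\le C_1d^2,\qquad w\ge c_1\theta d^2\qquad\text{in }B_1.\tag{3.2}$$
Here $c_1$ is the constant of (E3), and $c_1,C_1$ depend only on $n$ and $\Lambda$.

In particular $w\ge cu$. Comparisons of a derivative with the solution are classical [1, 9], but this one does not exclude a vertical piece of free boundary. We show that it improves by a fixed factor each time $d$ is halved. The mechanism is akin to the strong barriers of Ancona [2].

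**Lemma 3.3.** *There is $\gamma=\gamma(n,\Lambda)\in(0,1)$ such that every normalized solution satisfies*
$$u(0,t)\ge ct^{2/\gamma}\quad(0<t<\tfrac12),\qquad u(x,C|x|^\gamma)>0\quad(0<|x|\le c).$$
*The constants $c,C$ depend only on $n,\Lambda,\theta$.*

*Proof.* For $k\ge1$ put
$$D_k=\{z\in\Omega:\ |z|<\tfrac12+2^{-k},\ d(z)\le2^{-k}\},\qquad \mu_k=\inf_{D_k}\frac wu.$$
By (3.2), $\mu_1\ge c_1\theta/C_1$. Let $z\in D_{k+1}$. The ball $B_{d(z)}(z)$ lies in $D_k$. In that ball $w-\mu_ku\ge0$, and
$$(\alpha-\mathcal L)(w-\mu_ku)=-g_y+\mu_kg\ge\frac{\mu_k}{2\Lambda}.$$
By (E3) and (3.2),
$$w(z)\ge\mu_ku(z)+\frac{c_1}{2\Lambda}\mu_kd(z)^2\ge2^\gamma\mu_ku(z),\tag{3.3}$$
where $\gamma$ is defined by $2^\gamma=1+\min\{\frac12,\frac{c_1}{2\Lambda C_1}\}$. Thus $\mu_k\ge c2^{k\gamma}$.

The first inequality in (3.3) now gives $w\ge cd^{2-\gamma}$ in $B_{1/2}$. (Where $d>\frac14$, use (3.2) instead.) Hence $w\ge cu^{1-\gamma/2}$ there. So $t\mapsto u(0,t)^{\gamma/2}$ has derivative at least $c$, which proves the first assertion. By (3.2), $d(0,t)\ge ct^{1/\gamma}$, which proves the second. ∎

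For $n=2$ the uncontrolled coordinate has a natural scale, in which linear functions of $x$ are harmonic. This gives a stronger estimate.

**Lemma 3.4.** *If $n=2$, every normalized solution satisfies*
$$u\big(x,\,C|x|\log(1/|x|)\big)>0\qquad(0<|x|\le c),$$
*where $c,C$ depend only on $\Lambda$ and $\theta$.*

*Proof.* **Step 1: coordinates.** Write $\mathbf A=(a_{ij})$. Replace $y$ by $y-\int_0^xa_{12}/a_{11}$. The matrix becomes $\operatorname{diag}(a_{11},q)$ with $q=\det\mathbf A/a_{11}$. The density becomes $e^{\kappa y}\rho_1(x)$, and we normalize $\rho_1(0)=1$. Next replace $x$ by $\int_0^x(\rho_1a_{11})^{-1}$. Then
$$\mathcal L=p(x)\partial_x^2+q(x)(\partial_y^2+\kappa\partial_y),\qquad c\le p,q\le C.$$
This operator is again of the form (1.1), with density $e^{\kappa y}/p$.

The change of variables is bi-Lipschitz on $B_4$, fixes the $y$-axis, and commutes with vertical translations. It therefore suffices to prove the lemma in the new variables. The estimates (3.2) and Lemma 3.3 remain valid near $0$, with other constants.

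As in Proposition 3.2, $w_y$ is bounded near $0$. By the equation, so is $u_{xx}$. Hence $\Delta u$ is bounded, $u\in C^1$, and (3.2) gives $|u_x|\le Cd$. Put $\bar g=g/p$ and define $\ell(x,y)$ by
$$\int_{x-\ell}^x\bar g(s,y)\,ds=u_x(x,y).$$
On a small fixed ball $\overline B_R$, the function $\ell$ is continuous and $|\ell|\le\frac1{10}$. It has the sign of $u_x$, and $c|u_x|\le|\ell|\le C|u_x|$.

**Step 2: where $w$ is small, $\ell$ is nearly affine.** Let $z_*=(x_*,y_*)\in B_{R/2}$. Suppose that $\ell_*=\ell(z_*)>0$ and $w(z_*)\le\epsilon\ell_*$, with $\epsilon$ small. Since $\ell_*^2\le Cd(z_*)^2\le Cw(z_*)$, we have
$$\ell_*\le C\epsilon.\tag{3.4}$$
Let $r=c\ell_*$, with $c$ so small that $r\le\ell_*/4$ and $8r\le d(z_*)$. Let $Q$ be the square with center $z_*$ and side $2r$. We claim that
$$w\le C\epsilon r,\qquad |\ell-\ell_*-(x-x_*)|\le C\epsilon r\qquad\text{on }Q.\tag{3.5}$$

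By (E2) and (3.4), $w\le C\epsilon r$ on $B_{4r}(z_*)$. By Lemma 2.1, $|w_y|\le C\epsilon$ on $Q$. Also $u\le Cw$. The equation therefore gives $u_{xx}=\bar g(x,y_*)+O(\epsilon)$ on $Q$. Put
$$P(x,y)=u_x(x,y)-\int_{x_*}^x\bar g(s,y_*)ds.$$
Then $P_x=O(\epsilon)$. The horizontal mean of $P$ has $y$-derivative
$$\frac{w(x_*+r,y)-w(x_*-r,y)}{2r}=O(\epsilon).$$
Hence $\operatorname{osc}_QP\le C\epsilon r$. In particular $|\ell|\le Cr$ on $Q$, and the definition of $\ell$ gives
$$P=\int_{x-\ell}^{x_*}\bar g(s,y_*)ds+O(r^2).$$
Since $\bar g\ge c$ and $r\le C\epsilon$, the oscillation of $x-\ell$ on $Q$ is at most $C\epsilon r$. This proves (3.5).

**Step 3: a minimum principle.** Let $\Psi(t)=t/\log(1/t)$ for $0<t<1$, and $\Psi(t)=0$ for $t\le0$. We show that, for a large constant $N$,
$$Nw\ge\Psi(\ell)\qquad\text{in }B_{R/4}.\tag{3.6}$$
Suppose that this fails at $z_1\in B_{R/4}$. Put $\lambda=16/R^2$. The function
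$$Nw-\Psi(\ell)+\lambda|z-z_1|^2$$
has a negative minimum over $\overline B_R$, attained at some $z_*\in B_{R/2}$. There $\ell_*>0$. With $L=\log(1/\ell_*)$, Step 2 applies with $\epsilon=1/(NL)$.

For $N$ large, $Q\subset B_R$ and $\ell_*/2\le\ell\le2\ell_*$ on $Q$. On this range, $\Psi'\le C/L$ and $\Psi''\ge2c/(rL^2)$. Define
$$\varphi(z)=\Psi'(\ell_*)(x-x_*)+\frac{c}{rL^2}(x-x_*)^2-\lambda\big(|z-z_1|^2-|z_*-z_1|^2\big).$$
By the minimality of $z_*$ and (3.5),
$$v:=N\big(w-w(z_*)\big)-\varphi+\frac{Cr}{NL^2}\ge0\qquad\text{on }Q.$$
We have $N\mathcal Lw\le N\alpha w\le C$ on $Q$, and so
$$-\mathcal Lv\ge\frac{c}{rL^2}-C.$$
None of these constants depends on $N$. By (3.4), $rL^2\to0$ as $N\to\infty$. So for large $N$, (E3) gives $v(z_*)\ge cr/L^2$. But $v(z_*)=Cr/(NL^2)$, which is a contradiction for large $N$. This proves (3.6).

**Step 4: conclusion.** Apply (3.6) also after reflection in $x$. This gives $Nw\ge\Psi(c|u_x|)$. Consider separately the cases $|u_x|\le w$ and $|u_x|>w$, and use $w\ge cu$. We obtain
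$$|u_x|\le Cw\log(C/u)\qquad\text{in }\Omega\cap B_{R/4}.$$
For small $s>0$, Lemma 3.3 gives $\eta:=u(0,s)\ge cs^{2/\gamma}$. On $\{u\ge\eta/2\}\cap B_{R/4}$, the function $u$ is therefore nondecreasing in the directions $(\pm1,C\log(1/s))$. Following these directions from $(0,s)$ gives $u(\pm s,\,s+Cs\log(1/s))\ge\eta>0$. ∎

We now return to the game.

**Theorem 3.5.** *Under Assumptions 1.1 and 1.2, there is $\gamma=\gamma(n,\Lambda)\in(0,1)$ such that*
$$|\tilde a(x)-\tilde a(x')|+|\tilde b(x)-\tilde b(x')|\le C|x-x'|^\gamma .$$
*If $n=2$ and $|x-x'|\le\frac12$, the right side may be replaced by $C|x-x'|\log(1/|x-x'|)$. The constant $C$ depends only on $n,\Lambda,\alpha$ and the bounds in Assumption 1.2.*

*Proof.* Let $\omega$ be the modulus in question. Since $\tilde a$ is bounded, it suffices to show that $\tilde a(x)-\tilde a(x_0)\le C\omega(s)$ when $s=|x-x_0|\le\frac12$.

Put $z_0=(x_0,\tilde a(x_0))$ and $\delta=a(x_0)-\tilde a(x_0)\in[0,C]$. Since $\tilde a\le a$ and $a$ is Lipschitz,
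$$\tilde a(x)-\tilde a(x_0)\le\delta+Cs.\tag{3.7}$$
This settles the case $\delta=0$.

If $\delta>0$, let $r=\theta_1\delta$. We choose $\theta_1\in(0,1)$, independently of $x_0$, so that:

- $r\le1$ and $\alpha r^2\le1$;
- $B_{4r}(z_0)$ does not meet $E_2$;
- $\delta/2\le a(x)-y\le3\delta/2$ on $B_{4r}(z_0)$.

By (2.3), (2.4) and (3.1), the function $u(z_0+rz)/(\delta r^2)$ is a normalized solution for the rescaled operator. Its discount is $\alpha r^2$, and $g=-G_1(z_0+rz)/\delta$ and $\theta=\theta_1/\Lambda$.

If $s\le cr$, Lemma 3.3 or Lemma 3.4 gives
$$\tilde a(x)-\tilde a(x_0)\le Cr\,\omega(s/r)\le C\omega(s).$$
If $s>cr$, then $\delta\le Cs$, and (3.7) applies. ∎

## 4. The Singular Control Problem

In [25] the candidate value is $\int_{\tilde a(x)}^yV$, and applying $\mathcal L$ to it requires derivatives of $\tilde a$. We integrate the equation instead. Define
$$\hat h(x,y)=h(x,y)+1_{y<\tilde a(x)}\int_y^{\tilde a(x)}G_1(x,s)ds-1_{y>\tilde b(x)}\int_{\tilde b(x)}^yG_2(x,s)ds,\qquad W=R_\alpha\hat h.$$

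**Theorem 4.1.** *Under Assumptions 1.1 and 1.2, $W_y=V$. The derivative $W_{yy}$ is Hölder continuous on $\mathbb R^n$, is Lipschitz in $y$, and vanishes outside $E$. Furthermore $(\alpha-\mathcal L)W=\hat h$, where $\hat h=h$ on $\overline E$ and $\hat h<h$ elsewhere.*

*Proof.* We have $G_1<0$ below $\tilde a$ and $G_2>0$ above $\tilde b$. This gives the comparison of $\hat h$ with $h$.

Below, between and above the two graphs, $\hat h_y$ equals $-(\alpha-\mathcal L)f_1$, $H$ and $(\alpha-\mathcal L)f_2$, respectively. So $\hat h_y$ is bounded and $\hat h$ has linear growth. By Theorem 3.5 the three regions are open and their complement is null. Hence $\hat h_y=K$ a.e. Translation covariance gives
$$W(z+te)-W(z)=\int_0^tR_\alpha K(z+se)\,ds.$$
Thus $W_y=V$, and Proposition 3.2 gives the rest. ∎

We call a policy *reflecting* if $Z_t\in\overline E$ for all $t\ge0$ and $dA^{(i)}$ is carried by $\{t:Z_t\in E_i\}$ for $i=1,2$.

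**Proposition 4.2.** *For each starting point there is exactly one reflecting policy. It is admissible, and it is continuous apart from a possible jump at time $0$.*

*Proof.* The conditions form a one-dimensional Skorokhod problem for the path $Y$ between the barriers $\tilde a(\bar X_t)$ and $\tilde b(\bar X_t)$. These barriers are continuous by Theorem 3.5, and $\eta=\inf(\tilde b-\tilde a)>0$. For a continuous path and uniformly separated continuous barriers, this problem has a unique solution [8]. The solution is nonanticipating, and it is continuous after the initial projection onto the interval.

Choose $r$ so that $y-\tilde a(x)$ and $y-\tilde b(x)$ oscillate by less than $\eta$ on closed balls of radius $r$. Let $T_j$ be as in (2.1). During $[T_j,T_{j+1}]$ the process $Z$ cannot cross from one graph to the other. So only one control acts, and it increases by at most $\eta$, by the one-sided Skorokhod formula. The expected discounted total control is therefore at most $|\xi_0|+\eta\sum_j\mathbb E_ze^{-\alpha T_j}<\infty$. ∎

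**Theorem 4.3.** *Under Assumptions 1.1 and 1.2, the following hold for every $z$.*

1. *$W(z)\le k_{\mathcal S}(z)$ for every admissible policy $\mathcal S$.*
2. *Equality holds if and only if $\mathcal S$ is the reflecting policy.*

*Proof.* Put
$$\bar V_t=\int_0^1V\big(X_t+(\xi_{t-}+s\Delta\xi_t)e\big)ds.$$
In place of Itô's formula we prove
$$\mathbb E_ze^{-\alpha T}W(Z_T)=W(z)-\mathbb E_z\int_0^Te^{-\alpha t}\hat h(Z_t)dt+\mathbb E_z\int_{[0,T]}e^{-\alpha t}\bar V_t\,d\xi_t.\tag{4.1}$$

Let $t_j=jT/N$, and replace $\xi_t$ by $\xi_{t_j}$ on $[t_j,t_{j+1})$. Given the past at time $t_j$, the process $X_{t_j+\cdot}+\xi_{t_j}e$ is the diffusion started at $Z_{t_j}$. Apply (2.2) on each interval and use $W_y=V$ at the points $t_j$. This proves (4.1) for the discretized control.

Now let $N\to\infty$. The term containing $\hat h$ converges, because $\hat h$ is Lipschitz in $y$. The contribution at time $0$ does not depend on $N$. The rest of the last term is an integral against $d\xi_t$, whose integrand on $(t_{j-1},t_j]$ is
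$$e^{-\alpha t_j}\int_0^1V\big(X_{t_j}+((1-s)\xi_{t_{j-1}}+s\xi_{t_j})e\big)ds.$$
This is bounded and converges to $e^{-\alpha t}\bar V_t$. Dominated convergence proves (4.1).

As $T\to\infty$, the left side of (4.1) tends to $0$, by the linear growth of $W$ and admissibility. Hence
$$k_{\mathcal S}(z)-W(z)=\mathbb E_z\int_{[0,\infty)}e^{-\alpha t}\Big[(h-\hat h)(Z_t)dt+(f_1(\bar X_t)+\bar V_t)dA^{(1)}_t+(f_2(\bar X_t)-\bar V_t)dA^{(2)}_t\Big].$$
All three terms are nonnegative, which proves the first assertion. They vanish for the reflecting policy.

Conversely, suppose that they vanish. The first term gives $Z_t\in\overline E$ for almost every $t$, and hence for every $t$ by right continuity. The other two show that $dA^{(i)}$ is carried by $\{t:Z_t\in E_i\}$. So the policy is reflecting. ∎

## 5. Sharpness of the Estimates

Let $S=\{x>0\}$ if $n=2$, and $S=\{x_1>0,\ x_2>0\}$ if $n\ge3$. Fix $M>1$ and take
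$$\rho=\begin{cases}1,&x\in S,\\ M,&x\notin S,\end{cases}\qquad \mathbf A=\rho^{-1}I,\qquad h=\tfrac12y^2,\qquad f_1=f_2=\alpha=1.\tag{5.1}$$
Then $\mathcal L=\rho^{-1}\Delta$, so $X$ is a time-changed Brownian motion. Both assumptions hold with $\Lambda=M$, $a=-1$ and $b=1$. For other effects of rough or piecewise constant data in obstacle problems, see Blank [5] and Armstrong [3].

**Theorem 5.1.** *For the data (5.1), the following hold for all small $t>0$.*

1. *If $n=2$, then $\tilde a(0)-\tilde a(t)\ge ct\log(1/t)$.*
2. *If $n\ge3$ and $\gamma>\gamma_M$, then $\tilde a(0)-\tilde a(t,t,0,\dots,0)\ge c_\gamma t^\gamma$.*

*In the second case, $\tilde a$ is not Hölder continuous of any order greater than $\gamma_M$.*

We begin with a lemma.

**Lemma 5.2.** *On $\{y<0\}$, the function $V$ is nondecreasing in each $x_i$. Moreover $\tilde a(0)<-1$.*

*Proof.* By uniqueness, $V$ is odd in $y$. By (2.5), $0\le w\le1$. Hence $y\le V\le0$ for $y\le0$.

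Let $V'$ and $\rho'$ be obtained from $V$ and $\rho$ by replacing $x_i$ with $x_i+t$, where $t>0$. Then $\rho'\le\rho$. On the open set $\{y<0,\ V>V'\}$, (2.3) gives
$$\Delta(V-V')\ge\rho(V-y)-\rho'(V'-y)\ge V-V'.$$
The function $V-V'$ is bounded and vanishes on the boundary of this set. By the maximum principle the set is empty.

On $\{-1<y<0\}$ we have $u>0$ and $(M-\Delta)u\ge\rho(1+y)\ge0$. If $u(0,-1)=0$, Hopf's lemma gives $w(0,-1)>0$. This contradicts Proposition 3.2. ∎

Put $g=V-y=u-1-y$, and then move the origin to $(0,\tilde a(0))$. By Lemma 5.2 there is a half-space $\{y<r_0\}$, with $r_0>0$, on which $g\ge c>0$ and $u$ is nondecreasing in every variable. On this half-space
$$\Delta u=\rho g1_E,\qquad\text{and}\qquad \Delta w=-\rho(1-w)\le0\ \text{ in }E.\tag{5.2}$$
For a large constant $\lambda$, the function $w^*=w+\lambda u$ is therefore subharmonic in $E\cap\{y<r_0\}$. It vanishes on $E_1$. Near the origin, (3.2) gives $u\le Cd^2$ and $w^*\le Cw$, where $d=\operatorname{dist}(\cdot,E_1)$.

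*Proof of Theorem 5.1, part 1.*

**Step 1: the Green function.** By monotonicity, $\partial E$ is near $0$ a $1$-Lipschitz graph over the line $x+y=0$. For small $r_1$, the set
$$D=E\cap\{|x-y|<r_1,\ |x+y|<2r_1\}$$
is thus a Lipschitz domain. Let $\chi$ be harmonic in $D$ with boundary values $w^*$. By (5.2), $w\le w^*\le\chi\le Cw$.

Put $P_t=(t,t)$. For small $t$ we have $B_t(P_t)\subset D$. The boundary Harnack principle [17] says that two positive harmonic functions vanishing on a portion of $\partial D$ are comparable near that portion, after normalization at an interior point, with scale-invariant constants. Apply it to $\chi$ and to the capacitary potential of $\overline B_{t/4}(P_t)$ in $D$. For every nonnegative superharmonic $\varphi$ on $D$ we obtain
$$\varphi(\zeta)\ge c\,\frac{w(\zeta)}{w(P_t)}\inf_{B_{t/4}(P_t)}\varphi\qquad(\zeta\in D,\ |\zeta|\le t).$$
The Green function $\mathcal G$ of $D$ is at least $c$ on $B_{t/4}(P_t)\times B_{t/4}(P_t)$. Applying the last inequality in each variable gives the familiar bound (compare [7])
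$$\mathcal G(z,\zeta)\ge c\,\frac{w(z)w(\zeta)}{w(P_t)^2}\qquad(z,\zeta\in D,\ |z|,|\zeta|\le t).\tag{5.3}$$

**Step 2: an estimate on the axis.** Put $U(t)=u(0,t)$ and $s=d(0,t)\le t$. We claim that
$$w(P_t)^2\le CU(t).\tag{5.4}$$
The point $z'=(-s/2,\,t-s/2)$ lies in $E$, and $u\le U(t)$ on $B_{s/2}(z')$ by monotonicity. Lemma 2.2 gives $U(t)\ge cs^2$.

Apply Harnack's inequality to $\chi$ in discs tangent to the $y$-axis. This gives $w(s,y)\ge cw(P_t)s/t$ for $t/2\le y\le t$. Therefore
$$Cs^2\ge u(s,t)\ge\int_{t/2}^tw(s,y)dy\ge cs\,w(P_t),$$
and (5.4) follows.

**Step 3: conclusion.** Differentiate (5.2) in $x$. If $r_1$ is small, then in $D$
$$-\Delta(u_x+w)=(M-1)g\,\delta_{\{x=0\}}+\rho(1-w-u_x)\ge c\,\delta_{\{x=0\}}.$$
Since $u_x+w\ge0$, it dominates the Green potential of the right side. By (5.3) and (5.4), for a small fixed $t_1$,
$$(u_x+w)(z)\ge c\int_{|z|}^{t_1}\mathcal G(z,(0,t))\,dt\ge c\,w(z)\int_{|z|}^{t_1}\frac{U'(t)}{U(t)}dt.$$
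As $U(t)\le Ct^2$, it follows that $u_x\ge2c\,w\log(1/|z|)$ near $0$.

In $B_{\sqrt t}$ the function $u$ is thus nondecreasing in the direction $(1,-c\log(1/t))$. Start from $(0,\epsilon)\in E$, follow this direction until $x=t$, and let $\epsilon\downarrow0$. This proves part 1. ∎

*Proof of Theorem 5.1, part 2.* By uniqueness, $V$ does not depend on $x_3,\dots,x_{n-1}$, so we may take $n=3$. We may also assume $\gamma<1$.

**Step 1: blow-ups are homogeneous.** Put $u_r(z)=u(rz)/(g(0)r^2)$. These functions are bounded in $W^{2,p}_{\rm loc}$ for every finite $p$. Let $u_0$ be a $C^1_{\rm loc}$ limit along a sequence $r\to0$. It is nondecreasing in each variable and satisfies $\Delta u_0=\rho$ in $\Omega_0=\{u_0>0\}$. It is not identically zero, by Lemma 2.2.

We use the functional of Weiss [24],
$$\Phi(r)=\int_{B_1}(|\nabla u_r|^2+2\rho u_r)-2\int_{\partial B_1}u_r^2.$$
With $\dot u_r=(z\cdot\nabla u_r-2u_r)/r$, integration by parts gives
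$$\Phi'(r)=2\int_{B_1}(\rho-\Delta u_r)\dot u_r+2r\int_{\partial B_1}\dot u_r^2.$$
The first integral is bounded, because $\rho$ is invariant under dilations, $g=g(0)+O(|z|)$, and $\dot u_r=0$ on $\{u_r=0\}$. Since $\Phi$ is bounded, the second term is integrable near $r=0$. Hence $u_0$ is homogeneous of degree $2$.

**Step 2: $u_0$ does not depend on $y$.** By monotonicity, $\Omega_0$ is a connected cone that contains the open positive octant. Suppose that $w_0=\partial_yu_0$ is not identically zero. Then it is positive and harmonic in $\Omega_0$.

Both $w_0$ and $v_0=\partial_{x_1}u_0$ are homogeneous of degree $1$, and their restrictions to $O=\Omega_0\cap\partial B_1$ belong to $H_0^1(O)$. If $\Delta'$ is the spherical Laplacian, then in $O$
$$-\Delta'w_0-2w_0=0,\qquad -\Delta'v_0-2v_0=(M-1)\,\mathcal H^1|_{\{x_1=0,\ x_2>0\}}.$$
Test each equation with the other function. It follows that $w_0$ has integral zero over $O\cap\{x_1=0,\ x_2>0\}$. So $\Omega_0$ does not meet this face of $S\times\mathbb R$, and likewise it does not meet the other face.

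Hence $\Omega_0\subset S\times\mathbb R$. The spherical section of $S\times\mathbb R$ has first Dirichlet eigenvalue $6$, whereas $O$ has the eigenvalue $2$. This is a contradiction.

**Step 3: the opening angle.** We now have $u_0=|x|^2\Theta(\phi)$, where the angle $\phi$ is measured from the diagonal of $S$. By monotonicity,
$$\{\Theta>0\}=I=(-\tfrac\pi4-\phi_1,\ \tfrac\pi4+\phi_2),\qquad \phi_1,\phi_2\in[0,\tfrac\pi2].$$
On $I$ we have $\Theta''+4\Theta=\rho$, and $\Theta=\Theta'=0$ at both ends. Thus $\int_I\rho e^{2i\phi}d\phi=0$, that is,
$$M(\sin^2\phi_1+\sin^2\phi_2)=1,\qquad \sin2\phi_1=\sin2\phi_2.$$
The first equation gives $\phi_1+\phi_2<\pi/2$, and the second then gives $\phi_1=\phi_2$. So $\Omega_0=\Sigma\times\mathbb R$, where $\Sigma$ is the sector $|\phi|<\omega_M/2$, with $\omega_M$ as in (1.2). The differential equation determines $\Theta$. Hence the whole family $u_r$ converges to $u_0$.

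**Step 4: decay of $w$.** Let $\Gamma_\eta=\{z:\operatorname{dist}(z,\Omega_0)<\eta|z|\}$. By Step 3 and Lemma 2.2, for each $\eta>0$ there is $r_1\in(0,r_0)$ such that $E\cap\overline B_{r_1}\subset\Gamma_\eta$.

Put $\nu=2-\gamma<\pi/\omega_M$. The cone $\Gamma_{2\eta}$ carries a positive homogeneous harmonic function that vanishes on its boundary. Its degree tends to $\pi/\omega_M$ as $\eta\to0$, because the spherical sections decrease to the closure of a Lipschitz domain. Choose $\eta$ so that this degree exceeds $\nu$ and $\nu(\omega_M+2\arcsin\eta)<\pi$. The maximum principle gives
$$w^*\le C|z|^\nu\qquad\text{in }B_{r_1}.\tag{5.5}$$

Now consider the bounded open set $D=E\cap\{|x|<r_1,\ y<0\}$. Each horizontal slice of $D$ lies in the slice of $E$ at $y=0$. Hence $|\phi|\le\omega_M/2+\arcsin\eta$ on $D$. The harmonic function $|x|^\nu\cos\nu\phi$ is therefore at least $c|x|^\nu$ on $\overline D$.

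A multiple of this function dominates $w^*$ on $\partial D$. On the top this follows from (5.5), on $|x|=r_1$ from boundedness, and elsewhere $w^*=0$. Consequently $w\le C|x|^\nu$ in $D$.

**Step 5: conclusion.** Since $u_0(1,1,0)>0$, for small $t$ we have
$$ct^2\le u(t,t,0)=\int_{-\infty}^0w(t,t,y)\,dy\le Ct^\nu\big(\tilde a(0)-\tilde a(t,t)\big).$$
As $2-\nu=\gamma$, this proves part 2. ∎

**Remark 5.1.** In (5.1) the $\mathcal L$-harmonic functions are ordinary harmonic functions. The small exponent is therefore not inherited from the De Giorgi–Nash estimate. It comes from a corner in a level set of the free boundary.

## Concluding Remarks

Under Assumptions 1.1 and 1.2, the passage from Dirichlet form to Dynkin game to singular control works for measurable coefficients, with no hypothesis on the free boundaries. The number of uncontrolled factors decides how much regularity is lost. With one factor, at most a logarithm is lost from the Lipschitz estimate. With two or more, any contrast $M>1$ can produce a power singularity, and a large contrast can make the Hölder exponent arbitrarily small.

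We have not determined the best exponent for given $n\ge3$ and $\Lambda$. We have also not treated control costs that depend on the controlled coordinate, for which our proof of the monotonicity (2.5) does not apply.
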